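# Polynomial Images of the Euclidean Ball and the Regularizers They Induce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a subset of $\mathbb R^D$ with nonempty interior is a polynomial image of a closed Euclidean ball if and only if it is compact, semialgebraic, and connected by analytic paths, and that the ball of dimension $D$ always suffices. As consequences, we characterize the regularizers that an $\ell_2$ penalty induces through homogeneous polynomial parameterizations, and the sets with nonempty interior that are images of Euclidean spaces under rational maps without real poles.

## 1 Introduction

A polynomial change of parameters can turn a Euclidean ball into a set with a very different shape. Gunasekar et al. (2018) used this to explain the implicit bias of linear networks. They viewed an architecture as a polynomial map from parameters to predictors, and pushed the $\ell_2$ norm forward through it. For example, a convolutional network of depth $L$ multiplies $L$ factors at each frequency. It therefore carries a Euclidean ball onto the unit ball of the $\ell_{2/L}$ penalty on Fourier coefficients, which has corners or cusps.

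Which shapes can be produced in this way? In real algebraic geometry, this is the problem posed by Fernando and Ueno (2023), following a question of Sturmfels on convex polygons: determine the polynomial images of closed balls, and the smallest dimension of a ball that produces each one. It is the compact version of a problem raised by Gamboa in 1990, which asks for the images of $\mathbb R^m$ under polynomial maps and under *regular* maps, that is, rational maps without real poles (see Fernando and Gamboa, 2006).

Earlier answers cover special families. Fernando and Ueno (2023) proved that a finite union of full dimensional convex polytopes in $\mathbb R^D$ is a polynomial image of the $D$-ball exactly when it is connected by analytic paths. With one more parameter, they also treated unions of certain other known images, which they call bricks. To our knowledge, the problem was open even for general convex semialgebraic sets. Regular images are classified in dimension one (Fernando, 2014), and they include convex polyhedra and their interiors (Fernando, Gamboa and Ueno, 2011). General characterizations were known for the larger class of *Nash* maps, which may solve polynomial equations as well as evaluate them (Fernando, 2018; Carbone and Fernando, 2024).

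In this paper we settle the ball problem for all sets with nonempty interior. The evident necessary conditions are sufficient, and the smallest dimension of the ball is always $D$. For the same class of sets we also settle Gamboa's problem for regular maps. Our main step shows that a Nash map of full generic rank becomes a polynomial after a change of parameters. We build this change from a product of two factors in which, as in the convolutional example, either factor can switch the other off.

Finally, we return to the reverse problem of Dai, Karzand and Srebro (2021), who asked which regularizers on linear predictors an $\ell_2$ penalty on the weights can induce. For linear networks without shared weights, they showed that $\ell_p$ arises exactly when $2/p$ is an integer. We give the full answer for homogeneous polynomial parameterizations. In particular, every semialgebraic norm arises, and $\ell_p$ arises exactly when $p$ is rational or infinite.

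**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B^m$ for the closed unit ball of $\mathbb R^m$. Parameters are denoted by $w$, predictors by $\beta$, and the first coordinate of $w$ by $w[1]$. The Jacobian matrix of a map $g$ is $\mathrm Dg$. Two real polynomials $F,G$ are *comaximal* if $aF+bG=1$ for some real polynomials $a,b$. Congruences between maps are understood coordinatewise.

## 2 Polynomial Parameterizations

A parameterization is a map $\mathcal P:\mathbb R^m\to\mathbb R^D$. A polynomial parameterization is homogeneous of degree $L\ge1$ if $\mathcal P(cw)=c^L\mathcal P(w)$ for all $c$ and $w$.

**Induced regularizer.** Following Gunasekar et al. (2018), define
$$\mathcal R_{\mathcal P}(\beta)=\inf\{\|w\|^2:\mathcal P(w)=\beta\}.$$
For polynomial $\mathcal P$ the fibers are closed, so the infimum is attained whenever it is finite. Hence
$$\mathcal P(\mathbb B^m)=\{\beta:\mathcal R_{\mathcal P}(\beta)\le1\}.\tag{1}$$
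If $\mathcal P$ is homogeneous, this set determines $\mathcal R_{\mathcal P}$, because $\mathcal R_{\mathcal P}(c\beta)=c^{2/L}\mathcal R_{\mathcal P}(\beta)$ for $c>0$.

**Linear networks with shared weights.** Consider a layered linear network of depth $L$ in which each edge weight is a fixed real multiple of one of the parameters. Convolutional networks are of this form. The predictor of such a network is a homogeneous polynomial of degree $L$ in the parameters. Conversely, every homogeneous polynomial map is obtained by using one path from an input to the output for each monomial.

**Semialgebraic sets.** A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is *Nash* if it is real analytic and has a semialgebraic graph. A set $S$ is *connected by analytic paths* if any two of its points lie on a real analytic path $[0,1]\to S$. Convex sets have this property. So does the closure of any connected open semialgebraic set (Theorem 11).

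The image of $\mathbb B^m$ or $\mathbb R^m$ under a polynomial, regular, or Nash map is semialgebraic by the Tarski–Seidenberg theorem. It is also connected by analytic paths, namely the images of segments. The question is whether polynomial and regular maps impose further restrictions.

## 3 Main Results

Our first result says that for sets with nonempty interior, compactness is the only further restriction on images of a ball.

**Theorem 1** (Polynomial images of the ball). *For a set $S\subset\mathbb R^D$ with nonempty interior, the following are equivalent.*

*(a) $S=\mathcal P(\mathbb B^m)$ for some $m$ and some polynomial map $\mathcal P$.*

*(b) $S$ is compact, semialgebraic, and connected by analytic paths.*

*(c) $S=\mathcal P(\mathbb B^D)$ for some polynomial map $\mathcal P:\mathbb R^D\to\mathbb R^D$.*

The dimension in (c) is optimal, since polynomial maps do not increase dimension. The set may have holes, cusps, and a disconnected interior, and its boundary may lie on hypersurfaces of any degree. Applying the theorem inside the affine hull shows that every compact convex semialgebraic set of dimension $d$ is a polynomial image of $\mathbb B^d$.

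Through eq. (1), we next obtain a description of the induced regularizers.

**Theorem 2** (Regularizers induced by homogeneous polynomials). *Let $\rho:\mathbb R^D\to[0,\infty)$ satisfy $\rho(c\beta)=c\rho(\beta)$ for all $c\ge0$. There is a homogeneous polynomial parameterization $\mathcal P$, of some degree $L$, with*
$$\mathcal R_{\mathcal P}=\rho^{2/L}$$
*if and only if $\{\rho\le1\}$ is compact, semialgebraic, and connected by analytic paths. In that case $D+1$ parameters suffice. The condition holds for every continuous semialgebraic $\rho$ that is positive away from the origin.*

Examples include $\ell_p$ and Schatten-$p$ penalties with rational $p>0$, overlapping group norms, and $\|\beta\|_1+a\|\beta\|_2$ with $a>0$.

If division is allowed, compactness can be dropped. The set in the next theorem need not be bounded, open, or closed.

**Theorem 3** (Regular images of Euclidean spaces). *A set $S\subset\mathbb R^D$ with nonempty interior is the image of some $\mathbb R^m$ under a regular map if and only if it is semialgebraic and connected by analytic paths.*

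Theorems 1, 2 and 3 are proved in Appendices B, C and D.

## 4 Constructing the Map in Parameter Space

Carbone and Fernando (2024) provide a Nash map from the ball onto any set satisfying Theorem 1(b). Approximating this map by a polynomial is not enough, since an arbitrarily small error can move the boundary of the image. We instead keep the map and change its parameters.

**Theorem 4** (Polynomial reparameterization of Nash maps). *Let $g:\mathbb R^D\to\mathbb R^D$ be a Nash map such that $J=\det\mathrm Dg$ is not identically zero. For every compact $K\subset\mathbb R^D$ there is a continuous map $\Psi:\mathbb B^D\to\mathbb R^D$ such that $\Psi(\mathbb B^D)\supset K$ and $g\circ\Psi$ is the restriction of a polynomial map.*

The proof, in Appendix A, has two ingredients. The first is a form of the implicit function theorem of Tougeron (1972). It says that a small error divisible by $J^2$ can be absorbed into the parameters.

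**Lemma 5.** *Let $g:\mathbb R^D\to\mathbb R^D$ be smooth, let $J=\det\mathrm Dg$, and let $\Omega\subset\mathbb R^D$ be bounded and open. There are $\varepsilon,C>0$ and a smooth map $\Theta$ on $\Omega\times\{e\in\mathbb R^D:\|e\|<\varepsilon\}$ such that*
$$g(\Theta(x,e))=g(x)+J(x)^2e,\qquad\|\Theta(x,e)-x\|\le C\|e\|.$$

It is therefore enough to match $g$ exactly modulo $J^2$, and approximately elsewhere. Exact matching is an algebraic problem. It can fail because two polynomials share a complex zero, even one far from the ball.

The second ingredient removes such common zeros. For a polynomial $\Gamma$, a polynomial map $\tau$, and a point $c$, consider the two-factor parameterization
$$\sigma(w)=c+\Gamma(w)\,\tau(w).\tag{2}$$
As in a diagonal linear network, the product vanishes wherever $\Gamma$ does, whatever the value of $\tau$. For every polynomial $F$ we have $F\circ\sigma\equiv F(c)\pmod\Gamma$. Therefore
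$$F(c)\ne0\quad\Longrightarrow\quad F\circ\sigma\ \text{ and }\ \Gamma\ \text{ are comaximal}.\tag{3}$$
The factor $\tau$ remains free to control the real values of $\sigma$ away from the zeros of $\Gamma$.

We use eq. (2) twice. The first use clears denominators and gives polynomial charts, even at degenerate critical points of $g$.

**Lemma 6.** *Let $g$ be as in Theorem 4 and let $p\in\mathbb R^D$. There is a smooth diffeomorphism $\psi$ from a neighborhood of $0$ onto a neighborhood of $p$, with $\psi(0)=p$, such that $g\circ\psi$ is polynomial.*

The second use makes the matching conditions of different charts independent. The Chinese remainder theorem then combines them without any additional parameter.

## 5 Induced Regularizers in Predictor Space

The map in Theorem 1 need not be homogeneous. One more parameter makes it so. The two lemmas of this section are proved in Appendix C.

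**Lemma 7.** *Let $f:\mathbb R^D\to\mathbb R^D$ be a polynomial map of degree $k\ge1$. There is a homogeneous polynomial map $\mathcal P:\mathbb R^{D+1}\to\mathbb R^D$ of degree $L=2k$ that takes the sphere of radius $r$ onto $r^Lf(\mathbb B^D)$, for every $r>0$.*

Say that $\mathcal P$ *induces* $\rho$ if $\mathcal R_{\mathcal P}=\rho^{2/L}$. The next lemma identifies the bridge penalties that can be induced. It also shows that the extra parameter in Theorem 2 cannot always be removed.

**Lemma 8.** *For $D\ge2$ and $0<p\le\infty$, some homogeneous polynomial parameterization induces $\|\cdot\|_p$ if and only if $p$ is rational or infinite. For $D=2$ and $p=4$, three parameters are necessary.*

If $\mathcal P$ induces $\rho$, then for any separable dataset $\{(x_n,y_n)\}$ it maps the global minimizers of
$$\min_w\|w\|^2\quad\text{s.t.}\quad\forall n,\ y_n\langle x_n,\mathcal P(w)\rangle\ge1\tag{4}$$
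onto the global minimizers of $\rho(\beta)$ subject to $y_n\langle x_n,\beta\rangle\ge1$. Thus maximizing the margin in any semialgebraic norm is the same as maximizing the Euclidean margin of a suitable linear network with shared weights.

## 6 Discussion

Among sets with nonempty interior, polynomial maps and Nash maps have the same images of the ball, and regular maps and Nash maps have the same images of Euclidean spaces. For linear models, this means that the exponents $2/L$ reflect the particular architectures in which they appear. They are not forced by homogeneity or by the Euclidean penalty.

Our theorems do not classify sets of lower dimension, where there are additional obstructions. For example, a circle is a Nash image of an interval but not a polynomial image of any ball, since $\mathcal P_1^2+\mathcal P_2^2=1$ forces a real polynomial map to be constant. We also leave open the polynomial half of Gamboa's problem, which involves behavior at infinity, and the smallest $m$ in Theorem 3.

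On the learning side, our construction gives no useful bound on the degree, and hence none on the depth. It also concerns only the global minimizers of (4). Under their convergence assumptions, Gunasekar et al. (2018) show that gradient descent reaches a stationary point of (4) in direction. It remains to determine which regularizers can be induced by parameterizations for which that point is a global minimizer.

# Appendix

Appendix A proves Theorem 4, on which the other results rest. Appendices B, C and D derive Theorems 1, 2 and 3. Appendix E states the four published results that we use. Standard facts about semialgebraic sets can be found in Bochnak, Coste and Roy (1998).

## A Polynomial Reparameterization: Proof of Theorem 4

### A.1 Proof of Lemma 5

We look for $\Theta=x+J(x)z$. Taylor's formula gives
$$g(x+J(x)z)=g(x)+J(x)\,\mathrm Dg(x)z+J(x)^2Q(x,z),$$
where
$$Q(x,z)=\int_0^1(1-s)\,\mathrm D^2g(x+sJ(x)z)[z,z]\,ds.$$
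Let $A(x)$ be the adjugate of $\mathrm Dg(x)$, so that $\mathrm Dg(x)A(x)=J(x)I$. It suffices to solve
$$z=A(x)\big(e-Q(x,z)\big).\tag{5}$$

Both $Q$ and its derivative in $z$ vanish at $z=0$. Hence there is $r>0$ such that $z\mapsto A(x)Q(x,z)$ is $\frac12$-Lipschitz on $\|z\|\le r$ for all $x\in\overline\Omega$. Choose $\varepsilon$ so that $\|A(x)e\|<r/2$ for all such $x$ and all $\|e\|<\varepsilon$.

By the contraction principle, eq. (5) has a unique solution in $\|z\|\le r$, and it satisfies $\|z\|\le2\|A(x)e\|$. The solution is smooth in $(x,e)$ by the ordinary implicit function theorem. Since $J$ and $A$ are bounded on $\Omega$, the lemma follows. ∎

### A.2 Proof of Lemma 6

Let $\mathcal O$ be the ring of real analytic germs at $0\in\mathbb R^D$. We first use a classical generic projection argument to make Nash germs rational modulo a given germ.

**Lemma 9.** *Let $g_1,\dots,g_D,\mu\in\mathcal O$ be Nash germs with $\mu\ne0$ and $\mu(0)=0$. There are an analytic local diffeomorphism $\lambda$ fixing $0$ and real polynomials $a_1,\dots,a_D,h,G$, with $h(0)=1$ and $G\ne0$, such that*
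$$G\circ\lambda\in\mu\mathcal O\qquad\text{and}\qquad(h\circ\lambda)\,g_i-a_i\circ\lambda\in\mu\mathcal O\quad\text{for all }i.\tag{6}$$
*Moreover, $G(0)=0$, and $G$ and $h$ have no common factor.*

*Proof.* Apply Theorem 13 to $g_1,\dots,g_D,\mu$. Let $A\subset\mathcal O$ be the $\mathbb R$-algebra generated by the entries of $z=(x,y(x))$, and let $\mathfrak m$ be the ideal of $A$ that they generate. Then $A$ contains $\mu$ and all $g_i$.

Nash germs are algebraic over $\mathbb R(x)$, so $A$ is a finitely generated domain of dimension $D$. Thus $\bar A=A/\mu A$ has dimension $D-1$.

The equations in Theorem 13 show that each $y_j$ is a linear combination of $x_1,\dots,x_D$ modulo $\mathfrak m^2$. Consequently, taking the differential at $0$ is an isomorphism
$$\mathfrak m/\mathfrak m^2\longrightarrow(\mathbb R^D)^*.\tag{7}$$

Choose generic real linear combinations $\lambda_1,\dots,\lambda_{D-1}$ of the entries of $z$. Their differentials at $0$ are independent. By Noether normalization, $\bar A$ is a finite module over $\mathbb R[\lambda_1,\dots,\lambda_{D-1}]$.

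Let $V$ be the complex zero set of the polynomial relations satisfied by $z$ in $\bar A$. Finiteness implies that
$$V\cap\{\lambda_1=\dots=\lambda_{D-1}=0\}$$
is a finite set. Choose one more real linear combination $\lambda_D$ that vanishes at none of its nonzero points and whose differential completes a basis. Only finitely many proper linear subspaces of choices are excluded. Then $\lambda=(\lambda_1,\dots,\lambda_D)$ is a local diffeomorphism fixing $0$.

The only point of $V$ at which all $\lambda_i$ vanish is the origin. By the Nullstellensatz, the image of $\mathfrak m$ in $\bar A/(\lambda)\bar A$ is nilpotent. By (7), we have $\mathfrak m=(\lambda)A+\mathfrak m^2$, so that image also equals its own square. It is therefore zero, which gives
$$\bar A=\mathbb R+(\lambda)\bar A.$$

Regard $\bar A$ as a finite module over $\mathbb R[X_1,\dots,X_D]$, with $X_i$ acting as $\lambda_i$. Let $M$ be its quotient by the submodule generated by $1$. The last display gives $M=(X_1,\dots,X_D)M$. By Nakayama's lemma, some polynomial $h$ with $h(0)=1$ annihilates $M$. Applying this to the classes of the $g_i$ yields the polynomials $a_i$.

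An integral equation for $\lambda_D$ over $\mathbb R[\lambda_1,\dots,\lambda_{D-1}]$ in $\bar A$ gives $G\ne0$ with $G\circ\lambda\in\mu A$. In particular $G(0)=0$. Irreducible factors of $G$ that do not vanish at $0$ give units of $\mathcal O$, so we may discard them and keep (6). None of the remaining factors divides $h$, since $h(0)=1$. ∎

We next remove the denominator $h$ using eq. (2). The following lemma is an explicit real instance of the principle that maps from affine space can avoid an algebraic set of codimension two (Gromov, 1989; Winkelmann, 1990).

**Lemma 10.** *Let $G\ne0$ and $h$ be real polynomials on $\mathbb R^D$ with no common factor, with $G(0)=0$ and $h(0)=1$. There is a polynomial map $\sigma$ with $\sigma(0)=0$ and $\mathrm D\sigma(0)$ invertible such that $G\circ\sigma$ and $h\circ\sigma$ are comaximal.*

*Proof.* If $h$ is constant, take the identity. Otherwise let $d=\deg G\ge1$ and $d'=\deg h\ge1$.

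The common zero set $Z\subset\mathbb C^D$ of $G$ and $h$ is empty or has dimension at most $D-2$, and $0\notin Z$. The complex lines through $0$ that meet $Z$ therefore lie in a proper algebraic subset. Choose $c\in\mathbb R^D$ outside that subset such that neither $G$ nor its homogeneous part of degree $d$ vanishes at $c$. Define
$$H(v)=\operatorname{Res}_t\big(G(c+tv),\,h(c+tv)\big),$$
using the Sylvester determinant with formal degrees $d$ and $d'$.

The coefficient of $t^j$ in either argument is homogeneous of degree $j$ in $v$. Hence $H$ is homogeneous of degree $dd'$. At $v=-c$, the first argument has degree exactly $d$ and the two arguments have no common root. Thus $H(-c)\ne0$, and we rescale $H$ so that $H(-c)=1$.

Set
$$\Gamma(w)=H(w-c),\qquad\sigma(w)=c+\Gamma(w)(w-c).$$
Then $\sigma(0)=0$. With $v=-c$, Euler's identity gives
$$\det\mathrm D\sigma(0)=\det\big(I+v\nabla H(v)^\top\big)=1+dd'\ne0.$$

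A resultant belongs to the ideal generated by its two arguments in $\mathbb R[v,t]$. Substituting $v=w-c$ and $t=\Gamma(w)$ shows that $\Gamma$ belongs to the ideal $(G\circ\sigma,h\circ\sigma)$. By (3), $G\circ\sigma$ and $\Gamma$ are comaximal. So this ideal contains $1$. ∎

*Proof of Lemma 6.* Translate so that $p=0$. Since $J$ is analytic and not identically zero, its germ at $0$ is nonzero. Apply Lemma 9 with $\mu(x)=\|x\|^2J(x)^2$, and then apply Lemma 10. Write
$$1=b_1\,(G\circ\sigma)+b_2\,(h\circ\sigma)$$
with polynomials $b_1,b_2$. Put $a=(a_1,\dots,a_D)$ and
$$\chi=\lambda^{-1}\circ\sigma,\qquad f=b_2\,(a\circ\sigma).$$
Here $\chi$ is a local diffeomorphism fixing $0$, and $f$ is a polynomial map. We have
$$g\circ\chi-f=b_1(G\circ\sigma)(g\circ\chi)+b_2\big[(h\circ\sigma)(g\circ\chi)-a\circ\sigma\big].$$
Composing (6) with $\chi$ shows that both terms are divisible by $\mu\circ\chi$. Therefore
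$$f=g\circ\chi+(J\circ\chi)^2e,$$
where $e$ is analytic and $e(w)=O(\|w\|^2)$.

Near $0$, define $\psi(w)=\Theta(\chi(w),e(w))$ using Lemma 5. Then $g\circ\psi=f$ and $\psi(w)=\chi(w)+O(\|w\|^2)$. Hence $\psi$ is a local diffeomorphism fixing $0$. ∎

### A.3 Combining the charts

Write $\mathbb B=\mathbb B^D$. We visit the charts one after another as $w[1]$ increases. Sweeping through pieces in this way also underlies the construction of Fernando and Ueno (2023). Here the pieces are joined by congruences, which eq. (2) makes compatible.

**Step 1. A chain of charts.** Enlarge $K$ to a closed ball. For each $p\in K$, rescale the source in Lemma 6 so that $\psi_p$ is a diffeomorphism on the open ball of radius $4$. Let $W_p$ be the image of the open unit ball.

Since $K$ is compact and connected, there is a finite list of these charts $\psi_1,\dots,\psi_r$, possibly with repetitions, such that
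$$K\subset W_1\cup\dots\cup W_r,\qquad W_i\cap W_{i+1}\ne\emptyset.$$
Let $f_i$ be the polynomial map that agrees with $g\circ\psi_i$, and let $J_i=\det\mathrm Df_i$. On the domain of $\psi_i$,
$$J_i=(J\circ\psi_i)\det\mathrm D\psi_i.\tag{8}$$

The set $\{J\ne0\}$ is dense. Choose points $q_0,\dots,q_r$ in it with $q_{i-1},q_i\in W_i$, and put
$$c_i=\psi_i^{-1}(q_{i-1}),\qquad c_i'=\psi_i^{-1}(q_i).$$
Fix $0<\eta<1/2$ such that, for every $i$, $J_i$ has no zero within distance $\eta$ of $c_i$ or $c_i'$.

**Step 2. One slab for each chart.** Choose $-1=t_0<\dots<t_r=1$ and $t_{i-1}<a_i<b_i<t_i$. Define
$$E_i=\{w\in\mathbb B:t_{i-1}\le w[1]\le t_i\},\qquad M_i=\{w\in\mathbb B:a_i<w[1]<b_i\}.$$
Choose a small closed ball $\Delta_i\subset M_i$. By the Tietze extension theorem, there is a continuous map $s_i:\mathbb B\to2\mathbb B$ such that:

- $s_i=c_i$ where $w[1]\le a_i$;
- $s_i=c_i'$ where $w[1]\ge b_i$;
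- $s_i$ restricts to an affine bijection $\Delta_i\to2\mathbb B$.

**Step 3. Comaximal matching conditions.** We construct polynomial maps $\sigma_i$ with $\|\sigma_i-s_i\|<\eta$ on $\mathbb B$ such that the polynomials
$$G_i=(J_i\circ\sigma_i)^2$$
are pairwise comaximal. By the choice of $\eta$, the approximation bound forces all zeros of $G_i$ in $\mathbb B$ to lie in $M_i$.

Suppose $\sigma_1,\dots,\sigma_{i-1}$ have been chosen. Let $\Gamma_i=G_1\cdots G_{i-1}$, with $\Gamma_1=1$. The zeros of $\Gamma_i$ in $\mathbb B$ satisfy $w[1]<t_{i-1}$, whereas $s_i-c_i$ vanishes for $w[1]\le a_i$. So $(s_i-c_i)/\Gamma_i$, defined as zero at the zeros of $\Gamma_i$, is continuous on $\mathbb B$.

Approximate it uniformly by a polynomial map $\tau_i$, and set
$$\sigma_i=c_i+\Gamma_i\tau_i.$$
A sufficiently close approximation gives $\|\sigma_i-s_i\|<\eta$. Since $J_i(c_i)\ne0$, (3) shows that $G_i$ is comaximal with $\Gamma_i$, and hence with each earlier $G_j$.

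**Step 4. A preliminary change of parameters.** Choose continuous functions $\omega_i:[-1,1]\to[0,1]$ that equal $1$ on $[a_i,b_i]$ and vanish at $t_{i-1}$ and $t_i$. For $w\in E_i$, put
$$\Psi_0(w)=\psi_i\Big(s_i(w)+\omega_i(w[1])\big(\sigma_i(w)-s_i(w)\big)\Big).$$
The argument of $\psi_i$ has norm less than $2+\eta$. On $E_i\cap E_{i+1}$ both definitions give $q_i$. Thus $\Psi_0$ is well defined and continuous on $\mathbb B$.

On $M_i$ we have $\Psi_0=\psi_i\circ\sigma_i$. Hence, by (8),
$$g\circ\Psi_0=f_i\circ\sigma_i,\qquad G_i=(J\circ\Psi_0)^2\,\big(\det\mathrm D\psi_i(\sigma_i)\big)^2\qquad\text{on }M_i.\tag{9}$$
On $E_i\setminus M_i$, the argument of $\psi_i$ is within $\eta$ of $c_i$ or $c_i'$. So $J\circ\Psi_0$ does not vanish there.

**Step 5. A single polynomial.** By Step 3 and the Chinese remainder theorem, there is a polynomial map $f_0$ with
$$f_0\equiv f_i\circ\sigma_i\pmod{G_i}\qquad\text{for all }i.$$
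Let $G=G_1\cdots G_r$. We claim that there are continuous maps $u:\mathbb B\to\mathbb R^D$ and $k:\mathbb B\to\mathbb R$ with
$$g\circ\Psi_0-f_0=Gu,\qquad G=k\,(J\circ\Psi_0)^2.\tag{10}$$

Where $G\ne0$, Step 4 gives $J\circ\Psi_0\ne0$, and we define $u$ and $k$ by division. On $M_i$ we use
$$u=\frac{(f_i\circ\sigma_i-f_0)/G_i}{\prod_{j\ne i}G_j},\qquad k=\big(\det\mathrm D\psi_i(\sigma_i)\big)^2\prod_{j\ne i}G_j.$$
The numerator of $u$ is a polynomial map, and its denominator has no zero in $M_i$. By (9), the definitions agree on overlaps. The sets $\{G\ne0\},M_1,\dots,M_r$ form a relatively open cover of $\mathbb B$, which proves the claim.

Approximate $u$ uniformly by a polynomial map $v$, and let $f=f_0+Gv$. By (10),
$$f=g\circ\Psi_0+(J\circ\Psi_0)^2\,k\,(v-u).$$
Apply Lemma 5 with a bounded open set containing $\Psi_0(\mathbb B)$. When $v$ is close enough to $u$, the map
$$\Psi=\Theta\big(\Psi_0,\ k\,(v-u)\big)$$
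is defined and continuous, and $g\circ\Psi=f$. Moreover, $\Psi\to\Psi_0$ uniformly as $v\to u$, with all earlier choices fixed.

**Step 6. The image contains $K$.** The set $\Psi_0(\Delta_i)$ is a compact subset of the open image of $\psi_i$. We may therefore choose $v$ so that, for every $i$, the map $\psi_i^{-1}\circ\Psi$ is defined on $\Delta_i$ and is within $1/2$ of $\sigma_i$ there. Then
$$T_i=\psi_i^{-1}\circ\Psi\circ(s_i|_{\Delta_i})^{-1}:2\mathbb B\to\mathbb R^D$$
moves each point by at most $1$.

For $y\in\mathbb B$, the map $x\mapsto x-T_i(x)+y$ sends $2\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $T_i(x)=y$. Hence $\Psi(\Delta_i)\supset\psi_i(\mathbb B)\supset W_i$. The sets $W_i$ cover $K$, so Theorem 4 follows. ∎

## B Polynomial Images of the Ball: Proof of Theorem 1

Clearly (c) implies (a). Section 2 and the compactness of the ball show that (a) implies (b).

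Assume (b). Since $S$ has dimension $D$, Theorem 12 gives a Nash map $g_0$ with $g_0(\mathbb B^D)=S$. The regular map
$$\kappa(x)=\frac{2x}{1+\|x\|^2}\tag{11}$$
takes both $\mathbb R^D$ and $\mathbb B^D$ onto $\mathbb B^D$. Thus $g=g_0\circ\kappa$ is Nash, and $g(\mathbb R^D)=g(\mathbb B^D)=S$.

Since $S$ has nonempty interior, Sard's theorem shows that $\det\mathrm Dg$ is not identically zero. Apply Theorem 4 with $K=\mathbb B^D$, and let $\mathcal P$ be the polynomial map that agrees with $g\circ\Psi$. Then
$$S=g(\mathbb B^D)\subset g(\Psi(\mathbb B^D))=\mathcal P(\mathbb B^D)\subset g(\mathbb R^D)=S.\qquad∎$$

## C Induced Regularizers: Proofs of Theorem 2 and the Lemmas in Section 5

**Proof of Lemma 7.** Write $f=\sum_{j=0}^kf_j$ with $f_j$ homogeneous of degree $j$. For $(u,t)\in\mathbb R^D\times\mathbb R$, define
$$\mathcal P(u,t)=\sum_{j=0}^k(\|u\|^2+t^2)^{k-j}f_j(2tu).$$
This map is homogeneous of degree $2k$. On the unit sphere it equals $f(2tu)$, and $2tu$ ranges over exactly $\mathbb B^D$. Scaling gives the claim for every radius. ∎

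**Proof of Theorem 2.** Let $S=\{\rho\le1\}$. If $\mathcal R_{\mathcal P}=\rho^{2/L}$, then $S=\mathcal P(\mathbb B^m)$ by (1), so $S$ has the three stated properties.

Conversely, suppose that $S$ has these properties. The closed sets $jS$, for $j=1,2,\dots$, cover $\mathbb R^D$. By Baire's theorem, $S$ has nonempty interior. Theorem 1 and Lemma 7 give a homogeneous map $\mathcal P$ on $\mathbb R^{D+1}$ that takes the sphere of radius $r>0$ onto
$$r^LS=\{\rho\le r^L\}.$$
Taking the infimum over $r$ gives $\mathcal R_{\mathcal P}=\rho^{2/L}$.

Finally, let $\rho$ be continuous, semialgebraic, and positive away from $0$. Then $S$ is compact and semialgebraic. The set $\{\rho<1\}$ is open, star-shaped, and dense in $S$. Hence the interior of $S$ is connected and dense in $S$, and Theorem 11(c) holds with a constant path. ∎

**Proof of Lemma 8.** For rational or infinite $p$, the function $\|\cdot\|_p$ is semialgebraic and Theorem 2 applies.

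Conversely, suppose that $p<\infty$ and that $\|\cdot\|_p$ is induced. Its unit ball is then semialgebraic, and so is the function $x\mapsto1-(1-x^p)^{1/p}$ on $(0,1)$. This function is asymptotic to $x^p/p$ as $x\to0$. Nonzero semialgebraic germs have Puiseux expansions with rational exponents, so $p$ is rational.

Now suppose that $\mathcal P:\mathbb R^2\to\mathbb R^2$ induces $\|\cdot\|_4$. Every point of the curve $\beta_1^4+\beta_2^4=1$ is then the image of a point of the unit circle. Thus $\mathcal P_1^4+\mathcal P_2^4-1$ has infinitely many zeros on the circle and vanishes identically on it. Composing with a rational parameterization of the circle gives a nonconstant rational map from a line to a curve of genus three, which is impossible. A single parameter is excluded by dimension. ∎

## D Regular Images: Proof of Theorem 3

Necessity was noted in Section 2. For sufficiency, let $E$ be the interior of $S$. By Theorem 11, $S\subset\overline E$ and $S=g(\mathbb R^D)$ for a Nash map $g$.

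We first assume that $S$ is bounded. The plan is to apply Theorem 1 to a compact set of *paths* that start in $\overline E$ and immediately enter $S$.

**Step 1. Paths into the interior.** Let $\delta(y)=\operatorname{dist}(y,\mathbb R^D\setminus E)$, and take $d,\ell,M$ from Theorem 14. Let $\mathcal V$ be the space of polynomial paths in $\mathbb R^D$ of degree at most $d$, with the supremum norm on $[0,1]$. It has dimension $N=D(d+1)$. We identify points of $\mathbb R^D$ with constant paths.

The set
$$\mathcal C=\{\gamma\in\mathcal V:\delta(\gamma(t))\ge\tfrac M2t^\ell\ \text{ for all }t\in[0,1]\}$$
is compact and semialgebraic. Let $O_1,\dots,O_r$ be those connected components of its interior that contain a constant path.

Given $y\in\overline E$, let $\gamma$ be the path of Theorem 14 starting at $y$. For $0<s\le1$, put $\gamma_s(t)=\gamma(s+(1-s)t)$. Then
$$\delta(\gamma_s(t))\ge M\max(s,t)^\ell\ge\tfrac M2t^\ell+\tfrac M2s^\ell.$$
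Since $\delta$ is $1$-Lipschitz, $\gamma_s$ lies in the interior of $\mathcal C$. The path $\gamma_1$ is constant, so all $\gamma_s$ lie in one $O_j$. Letting $s\to0$ gives $\gamma\in\overline{O_j}$. Thus every point of $\overline E$ is the starting point of a path in $\bigcup_j\overline{O_j}$.

**Step 2. Connecting the components.** The set $\overline E\setminus E$ has dimension less than $D$, so some nonzero polynomial $F$ vanishes on it. Each $O_j$ is open, so it contains a constant path $y_j\in E$ with $F(y_j)\ne0$.

Choose a polynomial path through preimages of the $y_j$ under $g$, and compose it with $g$. This gives a Nash path $\alpha:[0,1]\to S$ through all the $y_j$. The analytic function $F\circ\alpha$ is not identically zero. Therefore $\alpha(s)\in E$ for all but finitely many $s$.

Let $U_s\subset\mathcal V$ be the open ball with center $\alpha(s)$ and radius $\delta(\alpha(s))/2$, which is empty when the radius is zero. Define
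$$O=\bigcup_jO_j\ \cup\bigcup_{s\in[0,1]}U_s,\qquad T=\overline O.$$
Then $T$ is compact and semialgebraic, it is the closure of its interior, and it contains the whole path $\alpha$.

Each component of the interior of $T$ meets the dense set $O$. It therefore contains one of the nonempty connected sets $O_j$ or $U_s$, and so it meets $\alpha$. By Theorem 11, $T$ is connected by analytic paths.

We also have
$$\gamma((0,1])\subset S\quad\text{for every }\gamma\in T.\tag{12}$$
For $\gamma\in\overline{O_j}\subset\mathcal C$ this follows from the definition of $\mathcal C$. Any other $\gamma\in T$ is, by compactness of $[0,1]$, within $\delta(\alpha(s))/2$ of $\alpha(s)$ for some $s$. It then either lies entirely in $E$ or is the constant path $\alpha(s)\in S$.

**Step 3. Selecting the boundary points of $S$.** Apply Theorem 1 to $T$, and compose with the map (11) in dimension $N$. We obtain a regular map $w\mapsto\gamma_w$ from $\mathbb R^N$ onto $T$.

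There is a polynomial $p$ such that
$$S=\{y:\ p(y,z)=0\text{ for some }z\in\mathbb R^k\}.$$
To construct it, describe $S$ by equations and strict inequalities, and replace each $q(y)>0$ by $q(y)z_j^2=1$ with a new variable $z_j$. Then use sums of squares for intersections and products for unions.

Define
$$t(w,z)=\frac{p(\gamma_w(0),z)^2}{1+p(\gamma_w(0),z)^2},\qquad\mathcal P(w,z)=\gamma_w\big(t(w,z)\big).$$
The map $\mathcal P$ is regular on $\mathbb R^{N+k}$. If $t(w,z)>0$, its value is in $S$ by (12). If $t(w,z)=0$, its value is $\gamma_w(0)$, which is in $S$ by the choice of $p$.

Conversely, given $y\in S$, Step 1 provides $w$ with $\gamma_w(0)=y$. Choosing $z$ with $p(y,z)=0$ gives $\mathcal P(w,z)=y$. This proves the bounded case.

**Step 4. Unbounded sets.** For general $S$, let $S'\subset\mathbb R^{D+1}$ be the image of the Nash map
$$(x,s)\longmapsto\frac{(1,g(x))}{(1+s^2)(1+\|g(x)\|^2)},\qquad(x,s)\in\mathbb R^D\times\mathbb R.$$
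This set is bounded, semialgebraic, and connected by analytic paths. It contains the nonempty open set
$$\{c\,(1,y):y\in E,\ 0<c<(1+\|y\|^2)^{-1}\}.$$
By the bounded case, $S'$ is the image of a regular map $(\mathcal P_0,\mathcal P')$, where $\mathcal P_0$ is the first coordinate. Since $\mathcal P_0$ is everywhere positive, $\mathcal P'/\mathcal P_0$ is regular, and its image is $S$. ∎

## E Background Results

**Theorem 11** (Fernando, 2018, main theorem, full dimensional case). *For a semialgebraic set $S\subset\mathbb R^D$ with nonempty interior, the following are equivalent.*

*(a) $S$ is connected by analytic paths.*

*(b) $S=g(\mathbb R^D)$ for a Nash map $g$.*

*(c) $S$ is contained in the closure of its interior, and some analytic path in $S$ meets every connected component of that interior.*

The original statement of (c) uses pure dimensionality and the set of regular points. In full dimension these mean, respectively, density of the interior and the interior itself.

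**Theorem 12** (Carbone and Fernando, 2024). *Every compact semialgebraic set of dimension $d\ge1$ that is connected by analytic paths is the image of $\mathbb B^d$ under a Nash map defined on $\mathbb R^d$.*

**Theorem 13** (Artin and Mazur, 1965; local form of Theorem 8.4.4 in Bochnak, Coste and Roy, 1998). *Given finitely many Nash function germs at $0\in\mathbb R^D$, there are a Nash map germ $y$ into some $\mathbb R^r$, with $y(0)=0$, and a polynomial map $Q:\mathbb R^D\times\mathbb R^r\to\mathbb R^r$ such that*
$$Q(x,y(x))=0,\qquad\det\frac{\partial Q}{\partial y}(0,0)\ne0,$$
*and each given germ is a polynomial in $x$ and $y(x)$.*

**Theorem 14** (Pawłucki and Pleśniak, 1986, semialgebraic case). *Let $E\subset\mathbb R^D$ be nonempty, bounded, open, and semialgebraic. There are positive integers $d,\ell$ and a constant $M>0$ such that, for every $y\in\overline E$, some polynomial path $\gamma$ of degree at most $d$ satisfies*
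$$\gamma(0)=y,\qquad\operatorname{dist}(\gamma(t),\mathbb R^D\setminus E)\ge Mt^\ell\quad\text{for all }t\in[0,1].$$
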